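# Optimal Rates of Online Kernel Estimation and Kernel Contextual Bandits with Arbitrary Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online estimation of a function in the unit ball of a reproducing kernel Hilbert space when the responses are noisy and the covariates are arbitrary. The standard guarantees depend on the log-determinant of the Gram matrix, or information gain. We show that the optimal cumulative error depends only on the eigenvalues above a critical level, and that it can be attained without knowing the covariates in advance. For kernels with constant diagonal, one polynomial-time predictor is minimax optimal on every covariate sequence, up to an absolute constant, at every noise level. It has error $O(\log n)$ on a sequence where kernel ridge regression has error $\Omega(n^{1/3})$ under every deterministic regularization schedule. For kernel contextual bandits with oblivious contexts, we determine the minimax regret under any prescribed bound on the Gram spectrum, up to a factor $\log^2(KT)$, where $K$ is the number of actions and $T$ the horizon.

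**Keywords:** online kernel regression · contextual bandits · information gain · minimax rates

## 1 Introduction

Consider a learner who receives covariates $x_1,x_2,\ldots$ one at a time. After seeing $x_t$, it announces a prediction $\hat y_t$ and then observes $y_t=f_\star(x_t)+\xi_t$, where $\xi_t$ is centered noise. The online estimation problem is to keep the *cumulative error*
$$
L_n=\sum_{t=1}^n\big(\hat y_t-f_\star(x_t)\big)^2
$$
small. No distribution is assumed for the covariates. This is the guarantee needed in reductions from decision making to regression [13], where the covariates depend on earlier decisions.

Let $f_\star$ lie in the unit ball of a reproducing kernel Hilbert space (RKHS), let $\sigma^2$ be the noise variance, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the Gram matrix of $x_1,\ldots,x_n$. The usual analysis of ridge regression and Gaussian process prediction [4, 21, 26, 28] gives, under the best tuning, a bound of order
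$$
\mathcal L_n=\inf_{r>0}\Big\{r+\sigma^2\sum_j\log\big(1+\lambda_j/r\big)\Big\}. \tag{1}
$$
The same log-determinant governs the theory of kernel bandits [22, 25].

A learner who is shown all the covariates in advance can do better. It can cover the ellipsoid of possible mean vectors and aggregate over the cover [14, 27]. This leads to
$$
\mathcal E_n=\inf_{r>0}\Big\{r+\sigma^2\sum_{j:\lambda_j>r}\log\big(\lambda_j/r\big)\Big\}. \tag{2}
$$
The two quantities have the same order when $\lambda_j\asymp nj^{-\beta}$ with $\beta>1$. In high dimensions, many small eigenvalues can carry a constant share of the trace. Then (1) can be of order $\sqrt n$ while (2) is of order $\log n$.

For general function classes, advance knowledge of the covariates is a real advantage [5]. Thresholds on the line can be estimated with error $O(\log n)$ on any known sequence, but force linear error on an unknown one. In this paper, we ask whether the gap between (1) and (2) is a price of this kind. We show that it is not, and we carry the improvement over to contextual bandits.

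### 1.1 Related works

For a known design, the link between cumulative risk and metric entropy is due to Haussler and Opper [14] and Yang and Barron [27]. Mourtada [20] characterized redundancy and regret under logarithmic loss for known Gaussian location families. For ellipsoids, his characterizations take the forms (2) and (1), respectively. Our lower bound for estimation is a squared-error version of this known-design result. To our knowledge, no predictor was known to attain (2) on arbitrary covariates revealed online.

In batch regression, Lu, Zhang, Li, Xu and Lin [18] showed that complexity bounds involving the trace of the spectral tail are loose for inner-product kernels on high-dimensional spheres. We use their eigenvalue estimates in Section 5. That spectral truncation can outperform ridge regression on a fixed design was shown in [12].

For contextual bandits with $K$ actions, Valko et al. [25] extended [3, 9] to obtain regret $\widetilde O(\sqrt{\tilde dT})$, where $\tilde d$ is an effective dimension. Foster and Rakhlin [13], building on Abe and Long [2], obtained $O(K^{1/2}T^{3/4})$ for every bounded kernel. They singled out the trade-off between dimension and horizon as deserving further study. Iwazaki, Komiyama and Imaizumi [15] observed that information-gain bounds become trivial in high dimensions, and obtained sublinear regret for certain i.i.d. contexts. Without contexts, Ma and Scarlett [19] proved that the maximum information gain determines the minimax regret up to logarithms.

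### 1.2 Our contribution

*Optimal estimation on every sequence.* Theorem 3.2 gives a predictor whose expected error is at most $70\,\mathbb E\mathcal E_n+12\kappa$, where $\kappa$ bounds the kernel diagonal. The covariates may be chosen adaptively, and the predictor knows neither the horizon nor the spectrum. Theorem 3.1 gives the lower bound $\mathcal E_n/13$ on every fixed sequence, even when the sequence is known.

*Optimal regret for every spectrum.* Theorems 3.6 and 3.7 show that the minimax bandit regret under a spectral constraint is $\sqrt{MT}$ up to logarithms. Here $M$ is essentially the largest $j$ for which the $j$-th Gram eigenvalue is allowed to reach $j$. One policy attains this rate for all constraints, with no stochastic assumption on the contexts.

*Separations.* For inner-product kernels on $\mathbb S^d$ with $n\asymp d^\gamma$, the bound (1) is polynomially loose unless $\gamma$ is an even integer (Theorem 5.1). Ridge regression itself can also be polynomially suboptimal (Proposition 5.2).

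### 1.3 Notations

We write $\log_+x=\max\{\log x,0\}$, with $\log_+0=0$. Eigenvalues are listed in non-increasing order and padded with zeros. For operators, $\|\cdot\|$ is the operator norm, and $uu^\top$ is the map $v\mapsto\langle u,v\rangle u$. We write $\|z\|_V^2=\langle z,Vz\rangle$. The letter $C$ denotes an absolute constant that may change from line to line.

## 2 Preliminaries

Let $k$ be a positive semidefinite kernel with RKHS $\mathcal H$, and put $\phi_t=k(x_t,\cdot)$.

**Assumption 1.** We have $k(x,x)\le\kappa$ for all $x$, and $f_\star\in\mathcal B=\{f\in\mathcal H:\|f\|_{\mathcal H}\le1\}$.

**Assumption 2.** For a filtration $(\mathcal F_t)$, the covariate $x_t$ is $\mathcal F_{t-1}$-measurable and $\xi_t$ is $\mathcal F_t$-measurable. Moreover, $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]\le\sigma^2$, where $\sigma>0$.

The constants $\kappa$ and $\sigma$ are known. A ball of radius $B$ is covered by replacing $k$ with $B^2k$.

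The Gram matrix $G=(k(x_s,x_t))_{s,t\le n}$ has the same nonzero eigenvalues as $\Sigma_n=\sum_{t\le n}\phi_t\phi_t^\top$. Define
$$
H(r)=\sum_j\log_+(\lambda_j/r),\qquad m=\#\{j:\lambda_j\ge\sigma^2j\},
$$
so that $\mathcal E_n=\inf_{r>0}\{r+\sigma^2H(r)\}$. We will use the bounds
$$
\min\{\lambda_1,\sigma^2\}\le\mathcal E_n\le\lambda_1,\qquad
\mathcal E_n\le\sigma^2(m+1)+\sigma^2\sum_{j\le m}\log\frac{\lambda_j}{\sigma^2m}. \tag{3}
$$
The upper bounds follow by taking $r\downarrow\lambda_1$ and $r=\sigma^2(m+1)$. For the lower bound, put $a=\min\{\lambda_1,\sigma^2\}$ and note that $r+\sigma^2H(r)\ge r+a\log(a/r)\ge a$ when $r<a$.

Our predictor is ridge regression on a growing list of directions. Set $\tau_j=\kappa+\sigma^2j$.

**Definition 2.1 (Online projection).** Maintain orthonormal vectors $u_1,\ldots,u_\ell\in\mathcal H$, starting from $\ell=0$. Let $P$ be the orthogonal projection onto their span. When $\phi_t$ arrives:

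1. Record the feature $z_t=(\langle u_1,\phi_t\rangle,\ldots,\langle u_\ell,\phi_t\rangle,0,0,\ldots)$ and the residual $\rho_t=(I-P)\phi_t$.
2. If $\|(I-P)\Sigma_t(I-P)\|\ge\tau_{\ell+1}$, append a top unit eigenvector of this operator to the list.

Features already recorded are never revised.

**Definition 2.2 (Projected ridge predictor).** With $D=\operatorname{diag}(\tau_1,\tau_2,\ldots)$ and $V_t=D+\sum_{s\le t}z_sz_s^\top$, predict
$$
\hat y_t=\Big\langle z_t,\ V_{t-1}^{-1}\sum_{s<t}y_sz_s\Big\rangle. \tag{4}
$$

Only finitely many coordinates enter (4). Every $u_j$ lies in the span of the observed $\phi_s$, so round $t$ needs only kernel evaluations and linear algebra on matrices of order at most $t$.

## 3 Main results: optimality of online kernel learning

We begin with estimation. For a deterministic sequence $x_{1:n}$ and i.i.d. $N(0,\sigma^2)$ noise, let
$$
R^*(x_{1:n})=\inf_{\hat y}\sup_{f_\star\in\mathcal B}\mathbb EL_n.
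$$
The infimum is over all possibly randomized predictors for which $\hat y_t$ depends on $y_1,\ldots,y_{t-1}$ and on the *whole* sequence $x_{1:n}$.

**Theorem 3.1 (Minimax lower bound).** For every kernel, every $\sigma>0$ and every sequence, $R^*(x_{1:n})\ge\mathcal E_n/13$.

The next theorem matches this bound without access to future covariates.

**Theorem 3.2 (Upper bound).** Under Assumptions 1 and 2, the predictor (4) has the following properties.

(i) For every $n$,
$$
\mathbb EL_n\le70\,\mathbb E\mathcal E_n+12\kappa.
$$

(ii) Suppose also that $\mathbb E[e^{a\xi_t}\mid\mathcal F_{t-1}]\le e^{a^2\sigma^2/2}$ for all real $a$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $n$,
$$
L_n\le143\,\mathcal E_n+12\kappa+48\sigma^2\log(1/\delta).
$$

**Corollary 3.3.** Suppose that $k(x,x)=\kappa$ for all $x$, or that $\kappa\le\sigma^2$. Then, for every $n$ and every deterministic sequence, the predictor (4) satisfies
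$$
\sup_{f_\star\in\mathcal B}\mathbb EL_n\le C\,R^*(x_{1:n}).
$$

The first condition covers all translation-invariant kernels and all inner-product kernels on spheres, at every noise level.

**Remark 3.4.** The right side in Theorem 3.2(ii) is observable. Hence the functions $f\in\mathcal B$ for which $\sum_{t\le n}(\hat y_t-f(x_t))^2$ obeys that bound form a confidence sequence, as in [1], with $\mathcal E_n$ in place of the log-determinant.

**Remark 3.5.** Theorem 3.2 has no analogue for regret against adversarial responses. Take orthonormal $\phi_t$ and independent random signs $y_t$. Every learner has expected squared loss at least $n$, while $f=n^{-1/2}\sum_ty_t\phi_t$ has loss $n-2\sqrt n+1$. On this sequence $\mathcal E_n\le1$.

We turn to contextual bandits. In round $t\le T$, the learner sees $x_{t,1},\ldots,x_{t,K}$, chooses an action $a_t$, and observes only $Y_{t,a_t}$. Its regret is
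$$
\operatorname{Reg}_T=\mathbb E\sum_{t\le T}\Big[\max_af_\star(x_{t,a})-f_\star(x_{t,a_t})\Big].
$$

**Assumption 3.** We have $K,T\ge2$, and Assumption 1 holds with $\kappa=1$. The contexts are fixed before play and revealed round by round. The reward vectors $(Y_{t,a})_{a\le K}$ are independent across rounds, with $\mathbb EY_{t,a}=f_\star(x_{t,a})$ and $\operatorname{Var}Y_{t,a}\le1$.

Here $G$ denotes the Gram matrix of all $KT$ contexts, and $\mathcal E$ denotes (2) for this matrix with $\sigma=1$.

Let $\nu=(\nu_j)$ be a non-increasing sequence in $[0,\infty]$ with $\nu_2\ge2$. Let $\mathcal P(\nu)$ consist of all instances, with any kernel, that satisfy Assumption 3 and $\lambda_j(G)\le\nu_j$ for all $j$. Put
$$
M=\min\Big\{\#\{j:\nu_j\ge j\},\ \lfloor\sqrt{KT}\rfloor,\ T\Big\}.
$$

**Theorem 3.6 (Minimax lower bound for bandits).** For every policy, even one that knows all the contexts, some instance in $\mathcal P(\nu)$ has $\operatorname{Reg}_T\ge\sqrt{MT}/23$.

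**Theorem 3.7 (Upper bound for bandits).** There is a polynomial-time policy, using only $K$, $T$ and kernel evaluations, such that under Assumption 3,
$$
\operatorname{Reg}_T\le C\sqrt{(1+\mathcal E)\,T\log^3(KT)}.
$$
In particular, for every $\nu$ its regret on $\mathcal P(\nu)$ is at most $C\sqrt{MT}\log^2(KT)$.

**Remark 3.8.** Since $\mathcal E\le1+\log\det(I+G)$, the bound is never worse, up to logarithms, than bounds in terms of the effective dimension of all contexts, the quantity used in [29]. The bound of [25] involves only the played contexts, and for large $K$ neither bound dominates the other.

**Remark 3.9.** The contexts must be oblivious for the dependence on $K$ in the first bound to be logarithmic. In dimension $d$, with $2\le K\le d$ and $T\ge d^2$, adaptive action sets force regret $\Omega(K^{1/4}\sqrt{dT})$ [16].

## 4 Bounds for online projection and misspecified linear bandits

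Two general results underlie Section 3. The first controls both the residuals and the number of directions in Definition 2.1.

**Theorem 4.1.** Let $\phi_1,\ldots,\phi_n$ be any vectors with $\|\phi_t\|^2\le\kappa$, and let $\ell$ be the length of the list after step $n$. Then:

(i) $\big\|\sum_{t\le n}\rho_t\rho_t^\top\big\|\le\tau_\ell+\max\{\kappa,\sigma^2\}$;

(ii) $\sigma^2\ell\le e\,\mathcal E_n$;

(iii) $\Gamma_n:=\sum_{t\le n}\log\big(1+\|z_t\|^2_{V_{t-1}^{-1}}\big)$ satisfies $\sigma^2\Gamma_n\le(3e+1)\mathcal E_n$.

**Remark 4.2.** With a fixed threshold, Definition 2.1 is essentially the online PCA rule of Karnin and Liberty [17], whose error bound has an additive term proportional to $\lambda_1$. We count the directions by a determinant argument of the kind used for greedy reduced bases [11], and for online approximation in Frobenius norm [6]. Letting the threshold grow with $\ell$ balances (i) against (ii) without tuning.

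Part (i) turns a kernel bandit into a linear bandit whose misspecification has a small sum of squares over *all* actions. The second result handles such problems.

**Theorem 4.3.** Let $K,T\ge2$. Let $z_{t,a}$ be vectors of norm at most one, fixed before play, that span a space of dimension at most $\ell$. Let the reward vectors be independent across rounds, with means $f_{t,a}\in[-1,1]$ and variances at most one. Suppose that some $w$ satisfies
$$
\|w\|^2+\sum_{t,a}\big(f_{t,a}-\langle w,z_{t,a}\rangle\big)^2\le\Delta.
$$
Then a polynomial-time policy that knows only $K$ and $T$ has regret at most $C\sqrt{(1+\ell+\Delta)T\log^3(KT)}$.

**Remark 4.4.** Earlier guarantees for misspecified linear contextual bandits multiply the misspecification by $\sqrt\ell$ [23], or multiply both terms by $\sqrt K$ [13]. Either factor would destroy the match between Theorems 3.6 and 3.7.

## 5 Online Kernel Learning in High Dimensions: Interpretation and Comparison

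### 5.1 Inner-product kernels when $n\asymp d^\gamma$

Let $k(x,x')=\Phi(\langle x,x'\rangle)$ on $\mathbb S^d$, where $\Phi(s)=\sum_ja_js^j$ belongs to $C^\infty([-1,1])$ and all $a_j>0$. The Gaussian kernel with fixed bandwidth is an example. In this subsection, implicit constants may depend on $\Phi$, $\sigma$, $\gamma$ and the constants in $n\asymp d^\gamma$.

**Theorem 5.1.** Let $x_1,\ldots,x_n$ be i.i.d. uniform on $\mathbb S^d$, with $n\asymp d^\gamma$ for a fixed $\gamma>0$, and let $p=\lfloor\gamma/2\rfloor$. For large $d$ we have $\mathbb E\mathcal L_n\asymp n^{1/2}$, whereas:

(i) if $\gamma=2p$, then $\mathbb E\mathcal E_n\asymp n^{1/2}$;

(ii) if $2p<\gamma\le2p+1$, then $\mathbb E\mathcal E_n\asymp n^{p/\gamma}\log n$;

(iii) if $2p+1<\gamma<2p+2$, then $\mathbb E\mathcal E_n\asymp n^{1-(p+1)/\gamma}$.

After division by $n$, the exponents are the batch exponents of [18]. By Theorem 3.1, the logarithm in (ii) cannot be removed from $\mathbb ER^*(x_{1:n})$. Since $\mathcal E_n$ does not depend on the order of the points, the predictor (4) attains these rates even if an adversary presents the sample in an adaptive order.

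### 5.2 Comparison with kernel ridge regression

The looseness of (1) leaves open whether a better analysis, or a time-varying penalty, would make ridge regression optimal. Given $r_t>0$, online ridge regression predicts $\hat f_t(x_t)$, where $\hat f_t$ minimizes $r_t\|f\|_{\mathcal H}^2+\sum_{s<t}(y_s-f(x_s))^2$.

**Proposition 5.2.** Let the noise be standard Gaussian and let $n$ be a multiple of four. For the linear kernel, there are unit vectors $x_1,\ldots,x_n$ and $f_\star\in\mathcal B$ with $\mathcal E_n\le4+\frac13\log n$, on which online ridge regression has $\mathbb EL_n\ge n^{1/3}/72$ for every deterministic schedule $(r_t)$.

The schedule may depend on the entire design and on $f_\star$.

## 6 Conclusion and Future Work

With noisy responses, the metric entropy of the realized design determines the cumulative error of online kernel estimation. Under either condition of Corollary 3.3, not knowing the design costs only a constant factor. The same truncation of the spectrum determines the minimax regret of kernel contextual bandits under any spectral constraint, up to logarithms.

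Three questions remain. For kernels with non-constant diagonal and $\sigma^2\ll\kappa$, the additive term $\kappa$ can exceed the minimax error, and we do not know whether Corollary 3.3 still holds. Our predictor uses the radius of the ball and the noise level, and it would be useful to adapt to both. Finally, the exact logarithmic factor in the bandit regret is open.

# Supplement

## A Proof of Theorems in Section 3

### A.1 Proof of Theorem 3.1

We may assume $\lambda_1>0$. Put $q=\max\{m,1\}$, and let $\psi_1,\ldots,\psi_q$ be orthonormal eigenvectors of $\Sigma_n$ for $\lambda_1,\ldots,\lambda_q$. Draw $f_\star=\sum_{j\le q}\theta_j\psi_j$, with $\theta_j$ independent and uniform on $[-q^{-1/2},q^{-1/2}]$. Then $f_\star\in\mathcal B$. By conditioning on its random seed, we may take the predictor to be deterministic.

Mutual information is at most the average divergence to any reference law. Taking $N(\hat y_t,\sigma^2)$ as the reference gives
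$$
I(f_\star;y_t\mid y_1,\ldots,y_{t-1})\le\frac{\mathbb E(\hat y_t-f_\star(x_t))^2}{2\sigma^2}.
$$
By the chain rule, $\mathbb EL_n\ge2\sigma^2I(f_\star;y_{1:n})$.

The vectors $(\psi_j(x_t)/\sqrt{\lambda_j})_{t\le n}$ are orthonormal in $\mathbb R^n$. Projecting $y_{1:n}$ on them gives independent observations $\sqrt{\lambda_j}\theta_j+\sigma\zeta_j$, with $\zeta_j$ standard Gaussian. The entropy power inequality states that $e^{2h(U+W)}\ge e^{2h(U)}+e^{2h(W)}$ for independent real variables, where $h$ is differential entropy. Here $e^{2h(\sqrt{\lambda_j}\theta_j)}=4\lambda_j/q$ and $e^{2h(\sigma\zeta_j)}=2\pi e\sigma^2$. Therefore
$$
\mathbb EL_n\ge\sigma^2\sum_{j\le q}\log\Big(1+\frac{2\lambda_j}{\pi e\,q\sigma^2}\Big)
\ge\frac{2\sigma^2}{\pi e}\sum_{j\le q}\log\Big(1+\frac{\lambda_j}{q\sigma^2}\Big),
$$
where the second step uses concavity.

If $m=0$, then $\lambda_1<\sigma^2$, and the right side is at least $2\lambda_1\log2/(\pi e)\ge\mathcal E_n/13$.

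If $m\ge1$, then $\lambda_j/(m\sigma^2)\ge1$ for $j\le m$. Since $m+1\le2m$ and $2+\log x\le3\log(1+x)$ for $x\ge1$, (3) gives
$$
\mathcal E_n\le3\sigma^2\sum_{j\le m}\log\Big(1+\frac{\lambda_j}{m\sigma^2}\Big).
$$
The claim follows from $3\pi e/2<13$. $\square$

### A.2 Proof of Theorem 3.2

Put $v_t=\|z_t\|^2_{V_{t-1}^{-1}}$, and note that $v_t\le\kappa/\tau_1\le1$. For any real responses, (4) satisfies the recursive least squares identity (see [28])
$$
\sum_{t\le n}\frac{(y_t-\hat y_t)^2}{1+v_t}=\min_w\Big\{\|w\|_D^2+\sum_{t\le n}(y_t-\langle w,z_t\rangle)^2\Big\}. \tag{5}
$$
Indeed, at step $t$ the minimum increases by
$$
\min_u\big\{\|u\|^2_{V_{t-1}}+(y_t-\hat y_t-\langle u,z_t\rangle)^2\big\}=\frac{(y_t-\hat y_t)^2}{1+v_t}.
$$

Given the realized features, (4) is linear in the responses. Write $\hat y_t=\bar y_t+g_t$, where $\bar y_t$ is computed from the values $f_\star(x_s)$ and $g_t$ from the noise values $\xi_s$. Then
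$$
L_n\le2\sum_t(\bar y_t-f_\star(x_t))^2+2\sum_tg_t^2. \tag{6}
$$

*Part I: bounding the bias.* Let $\ell$ be as in Theorem 4.1, and suppose first that $\ell\ge1$. Take $w_j=\langle f_\star,u_j\rangle$ for $j\le\ell$ and $w_j=0$ otherwise. Then $\|w\|_D^2\le\tau_\ell$ and $f_\star(x_t)-\langle w,z_t\rangle=\langle f_\star,\rho_t\rangle$. By Theorem 4.1(i), $\sum_t\langle f_\star,\rho_t\rangle^2\le2\tau_\ell$. So (5) bounds $\sum_t(\bar y_t-f_\star(x_t))^2$ by $6\tau_\ell$, and Theorem 4.1(ii) yields
$$
\sum_t(\bar y_t-f_\star(x_t))^2\le6\kappa+6e\,\mathcal E_n. \tag{7}
$$
If $\ell=0$, all predictions vanish and $\lambda_1<\kappa+\sigma^2$. The left side of (7) is then at most $\lambda_1\le\kappa+\min\{\lambda_1,\sigma^2\}$. By (3), (7) holds in this case too, so it holds on every sample path.

*Part II: bounding the noise in expectation.* Apply (5) to the responses $\xi_t$ and take $w=0$. Rearranging gives
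$$
\sum_t\frac{g_t^2}{1+v_t}\le\sum_t\frac{2g_t\xi_t+v_t\xi_t^2}{1+v_t}. \tag{8}
$$
Both $g_t$ and $v_t$ are $\mathcal F_{t-1}$-measurable, and $g_t^2\le\sum_{s<t}\xi_s^2$ is integrable. Since $v/(1+v)\le\log(1+v)$, taking expectations gives $\mathbb E\sum_tg_t^2\le2\sigma^2\mathbb E\Gamma_n$. With (6), (7) and Theorem 4.1(iii),
$$
\mathbb EL_n\le12\kappa+\big(12e+4(3e+1)\big)\mathbb E\mathcal E_n.
$$
This proves (i).

*Part III: bounding the noise in probability.* Divide $\xi_t$ and $g_t$ by $\sigma$, so that the noise is conditionally $1$-sub-Gaussian. For $0\le b<1$, write $e^{b\xi^2/2}=\mathbb E_\zeta e^{\sqrt b\,\zeta\xi}$ with $\zeta$ standard Gaussian. Then
$$
\mathbb E\big[e^{a\xi_t+b\xi_t^2/2}\mid\mathcal F_{t-1}\big]\le\mathbb E_\zeta e^{(a+\sqrt b\zeta)^2/2}=(1-b)^{-1/2}e^{a^2/(2(1-b))}.
$$
Take $a=g_t/(2+2v_t)$ and $b=v_t/(2+2v_t)\le1/4$. Since $1-b\ge(1+v_t)^{-1/2}$, the process
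$$
\exp\sum_{t\le n}\Big[\frac{2g_t\xi_t+v_t\xi_t^2}{4(1+v_t)}-\frac{g_t^2}{6(1+v_t)}-\frac{\log(1+v_t)}4\Big]
$$
is a supermartingale. By Ville's inequality and (8), with probability at least $1-\delta$,
$$
\sum_{t\le n}\frac{g_t^2}{1+v_t}\le3\Gamma_n+12\log(1/\delta)\qquad\text{for all }n.
$$
Restoring the scale gives $\sum_tg_t^2\le6\sigma^2\Gamma_n+24\sigma^2\log(1/\delta)$. Now (6), (7) and Theorem 4.1(iii) prove (ii), because $12e+12(3e+1)<143$. $\square$

### A.3 Proof of Corollary 3.3

If $k(x_1,x_1)=\kappa$, the two targets $\pm\phi_1/\sqrt\kappa$ show that $R^*\ge\kappa$, from the first round alone. Theorems 3.1 and 3.2 then give the claim.

Suppose instead that $\kappa\le\sigma^2$. If $\lambda_1\ge\sigma^2$, then $\kappa\le\mathcal E_n$ by (3), and the same theorems apply. If $\lambda_1<\sigma^2$, no direction is added, and $L_n\le\lambda_1=\mathcal E_n\le13R^*$. $\square$

### A.4 Proof of Theorem 3.6

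We use independent copies of the classical hard instance for multi-armed bandits. Note that $M\ge2$. Set
$$
A=\min\{K,M\},\qquad g=\lfloor M/A\rfloor,\qquad n=\lfloor T/g\rfloor,\qquad b^2=\frac M{2n},\qquad\varepsilon^2=\frac M{8T}.
$$
Then $M/2\le gA\le M$ and $T/2\le gn\le T$. Also $b\le1$. Indeed, if $A=M$ then $n=T\ge M$, and if $A=K$ then $n\ge KT/(2M)\ge M/2$.

Use the linear kernel with orthonormal vectors $e_{i,a}$, where $i\le g$ and $a\le A$. Split the first $gn$ rounds into $g$ blocks of length $n$. In block $i$, action $a\le A$ has context $be_{i,a}$. All other contexts are zero. The Gram matrix has $gA\le M$ nonzero eigenvalues, each equal to $M/2\le\nu_M$, so the spectral constraint holds.

Draw $\alpha_1,\ldots,\alpha_g$ independently and uniformly from $\{1,\ldots,A\}$, and let $f_\star=(\varepsilon/b)\sum_ie_{i,\alpha_i}$. Its squared norm is $2gn\varepsilon^2/M\le1$. Let the noise be standard Gaussian.

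Fix a block $i$ and the indices of the other blocks. Let $N_a$ count the plays of $a$ in block $i$. Write $\mathbb E_a$ for expectation when $\alpha_i=a$, and $\mathbb E_0$ for expectation when the $i$-th term of $f_\star$ is deleted. The divergence from the latter law to the former is $\varepsilon^2\mathbb E_0N_a/2$. By Pinsker's and Jensen's inequalities,
$$
\frac1A\sum_{a\le A}\mathbb E_aN_a\le\frac nA+\frac{n\varepsilon}2\sqrt{\frac nA}\le\frac{3n}4,
$$
where we used $A\ge2$ and $n/A\le T/(gA)\le2T/M$. Each block thus contributes at least $n\varepsilon/4$ to the average regret. The total is at least $T\varepsilon/8\ge\sqrt{MT}/23$. $\square$

### A.5 Proof of Theorem 3.7

In each round, feed all $K$ contexts in order to Definition 2.1, with $\kappa=\sigma=1$. The resulting features $z_{t,a}$ are deterministic and have norm at most one. By Theorem 4.1(ii), they span at most $\ell\le e\mathcal E$ dimensions. By Theorem 4.1(i), the vector $w=(\langle f_\star,u_j\rangle)_{j\le\ell}$ satisfies the hypothesis of Theorem 4.3 with $\Delta=\ell+3$. This gives the first bound.

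For the second, the case $M=T$ follows from $\operatorname{Reg}_T\le2T$. Otherwise $m\le M$ on $\mathcal P(\nu)$, because $\lambda_j\le\nu_j$ and $m^2\le\operatorname{tr}G\le KT$. Then (3) gives $\mathcal E\le M+1+M\log(KT)$. $\square$

## B Proof of Theorems in Section 4

### B.1 Proof of Theorem 4.1

Let $t_j$ be the step at which $u_j$ is appended, and let $s_j$ be its eigenvalue at that step.

*Proof of (i).* Write $E=(I-P)\Sigma_t(I-P)$. We claim that after every step $t$, with the current $\ell$ and $P$,
$$
\|E\|<\tau_{\ell+1},\qquad\sum_{i\le t}\rho_i\rho_i^\top=E+\sum_{j\le\ell}s_ju_ju_j^\top,\qquad\tau_j\le s_j\le\tau_j+\kappa.
$$
The arrival of $\phi_t$ adds $\rho_t\rho_t^\top$ to $E$. If no direction is appended, the claim persists.

Otherwise, the new top eigenvalue $s$ lies in $[\tau_{\ell+1},\tau_{\ell+1}+\kappa]$. Appending its eigenvector $u$ replaces $E$ by $E-suu^\top$. By interlacing for rank-one updates, the norm of this operator is at most the norm of $E$ before the step. This proves the claim.

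The terms in the decomposition act on mutually orthogonal subspaces. Hence the norm of the sum is at most $\max\{\tau_{\ell+1},\tau_\ell+\kappa\}$, which is (i).

Parts (ii) and (iii) are trivial when $\ell=0$, so assume $\ell\ge1$.

*Proof of (ii).* Define $n\times\ell$ matrices by
$$
F_{tj}=\langle\phi_t,u_j\rangle,\qquad W_{tj}=\mathbf 1\{t\le t_j\}\,F_{tj}/\sqrt{s_j}.
$$
For $i\ge j$, both $u_i$ and $u_j$ are orthogonal to $u_1,\ldots,u_{j-1}$. The eigenvector equation for $u_j$ therefore gives $\langle u_j,\Sigma_{t_j}u_i\rangle=s_j\mathbf 1\{i=j\}$.

It follows that $W$ has unit columns, and that $W^\top F$ is triangular with diagonal $(\sqrt{s_j})_j$. Hence
$$
\sigma^{2\ell}\ell!\le\prod_{j\le\ell}s_j=\det(W^\top F)^2\le\det(W^\top W)\det(F^\top F)\le\prod_{j\le\ell}\lambda_j.
$$
The middle inequality follows from Cauchy–Binet and Cauchy–Schwarz. The last uses Hadamard's inequality and the fact that $F^\top F$ is a compression of $\Sigma_n$.

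Since $\ell!\ge(\ell/e)^\ell$ and $\log x\ge1-1/x$, for every $r>0$,
$$
H(r)\ge\ell\log\frac{\sigma^2\ell}{er}\ge\ell-\frac{er}{\sigma^2}.
$$
Thus $\sigma^2\ell\le e(r+\sigma^2H(r))$, and we take the infimum over $r$.

*Proof of (iii).* Let $Z$ be the $n\times\ell$ matrix with rows $z_t$. Then $(F-Z)_{tj}=\langle\rho_t,u_j\rangle$, so $\|F-Z\|^2\le2\tau_\ell$ by (i). By Weyl's inequality, the $j$-th eigenvalue of $Z^\top Z$ is at most $2\lambda_j+4\tau_\ell$. On the first $\ell$ coordinates, the matrix determinant lemma gives
$$
\Gamma_n=\log\frac{\det(D+Z^\top Z)}{\det D}\le\sum_{j\le\ell}\log\frac{5\tau_\ell+2\lambda_j}{\tau_j}.
$$
Now $\tau_j\ge(j/\ell)\tau_\ell$ and $\sum_{j\le\ell}\log(\ell/j)\le\ell$. So, for every $r>0$,
$$
\Gamma_n\le(1+\log7)\ell+\sum_{j\le\ell}\log_+\frac{\lambda_j}{\tau_\ell}\le3\ell+H(r)+\frac{\ell r}{\tau_\ell}\le3\ell+H(r)+\frac r{\sigma^2}.
$$
Combining this with (ii) proves (iii). $\square$

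### B.2 Proof of Theorem 4.3

The policy uses the elimination levels of Auer [3]. Within a level, it samples actions by leverage, in the manner of [10], and uses clipped inverse-propensity estimates, as in [7, 8]. These estimates are centered at a ridge fit to *all* actions of a leverage class, played or not. This is what keeps the misspecification from being amplified.

**The policy.** Put
$$
N=KT,\qquad\Lambda=3\log N,\qquad S=\lceil\tfrac12\log_2T\rceil,\qquad J=\lceil\log_2N\rceil.
$$
For $1\le s\le S$ and $0\le j\le J$, put
$$
\varepsilon_s=2^{-s},\qquad\alpha_j=2^j/N,\qquad q_{s,j}=8\Lambda\alpha_j/\varepsilon_s^2,\qquad\beta_s=2\Lambda/\varepsilon_s.
$$
Note that $q_{s,j}\ge\alpha_j$. Each pair $(s,j)$ has an operator $U_{s,j}$, initially $I$, and a data list, initially empty. Let $\operatorname{clip}$ denote projection onto $[-1,1]$.

Each round enters level $1$ with all actions active. Level $s$ treats a round $t$ with active set $A$ as follows. We omit the index $s$.

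1. Set $A_0=A$ and $A_{j+1}=\{a\in A_j:\|z_{t,a}\|^2_{U_j^{-1}}>\alpha_j\}$. Since $\alpha_J\ge1$, the set $A_{J+1}$ is empty.
2. Set $Q=\sum_jq_j|A_j|$ and $\omega=\min\{1,1/Q\}$. Draw at most one pair $(j,a)$ with $a\in A_j$, each with probability $\omega q_j$.
3. If $(j,a)$ is drawn, play $a$ and add $(z_{t,a},Y_{t,a})$ to list $j$. The round *stops* at this level.
4. Otherwise the round *passes*, which is possible only if $Q<1$. For each $j$ and each $a\in A_j\setminus A_{j+1}$, compute
$$
\hat f_{t,a}=\frac1\beta\sum_{(z,y)\in\text{list }j}\operatorname{clip}\Big(\frac{\beta\,y\,\langle z_{t,a},U_j^{-1}z\rangle}{q_j}\Big).
$$
Send the round to the next level with active set $\{a\in A:\hat f_{t,a}\ge\max_{a'\in A}\hat f_{t,a'}-2\varepsilon\}$.
5. In either case, add $\omega\sum_{a\in A_j}z_{t,a}z_{t,a}^\top$ to $U_j$ for each $j$.

If a round passes level $S$, play any remaining action.

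**Conditioning.** In each round, at most one level reads a reward. We may therefore give each level its own independent copy of the reward array and its own random draws, without changing the law of the interaction.

Let $\mathcal G_s$ be generated by the arrays and draws of the levels below $s$. No level uses data from a higher level. Hence the rounds reaching level $s$, and their active sets, are $\mathcal G_s$-measurable. Step 5 does not depend on the draw, so all the sets $A_{t,j}$, numbers $Q_t,\omega_t$ and operators $U_{t,j}$ of level $s$ are $\mathcal G_s$-measurable too. Here $U_{t,j}$ is the value at the start of round $t$.

In Parts I–III we fix $s$ and condition on $\mathcal G_s$. Sums over rounds include only those reaching level $s$.

*Part I: bounding the number of stops.* Let $n_j=\sum_t\omega_t|A_{t,j}|$. Then $\alpha_0n_0\le1$. For $j<J$,
$$
\alpha_j\omega_t|A_{t,j+1}|\le\min\Big\{1,\ \omega_t\sum_{a\in A_{t,j}}\|z_{t,a}\|^2_{U_{t,j}^{-1}}\Big\}\le2\log\frac{\det U_{t+1,j}}{\det U_{t,j}}.
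$$
The bound by $1$ follows from $\alpha_j\le q_{j+1}$ and $\omega_tQ_t\le1$. The last step uses $\min\{1,x\}\le2\log(1+x)$ and $1+\operatorname{tr}B\le\det(I+B)$ for $B\succeq0$.

Determinants are taken on the span of the features, where every eigenvalue is at most $1+N$. Summing over $t$ gives $\alpha_{j+1}n_{j+1}\le4\ell\log(1+N)$. The number $T_s$ of rounds that stop at level $s$ therefore satisfies
$$
\mathbb E[T_s\mid\mathcal G_s]=\sum_jq_jn_j\le\frac\Psi{\varepsilon_s^2},\qquad\Psi:=8\Lambda\big(1+4J\ell\log(1+N)\big). \tag{9}
$$

*Part II: bounding the fluctuations.* Fix $t$ and $a\in A_{t,j}\setminus A_{t,j+1}$, and define
$$
\bar w_{t,j}=U_{t,j}^{-1}\sum_{i<t}\omega_i\sum_{a'\in A_{i,j}}f_{i,a'}z_{i,a'},\qquad\bar f_{t,a}=\langle\bar w_{t,j},z_{t,a}\rangle.
$$
For $i<t$, let $X_i=Y_{i,a'}\langle z_{t,a},U_{t,j}^{-1}z_{i,a'}\rangle/q_j$ if a pair $(j,a')$ is drawn in round $i$, and let $X_i=0$ otherwise. These variables are conditionally independent. Since $\mathbb EY_{i,a'}^2\le2$,
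$$
\sum_i\mathbb EX_i=\bar f_{t,a},\qquad\sum_i\mathbb EX_i^2\le\frac{2\|z_{t,a}\|^2_{U_{t,j}^{-1}}}{q_j}\le\frac{\varepsilon^2}{4\Lambda}.
$$
For all real $x$, we have $e^{\operatorname{clip}(x)}\le1+x+x^2$. Hence $\mathbb Ee^{\pm\beta(\hat f_{t,a}-\bar f_{t,a})}\le e^{\beta^2\varepsilon^2/(4\Lambda)}=e^\Lambda$. Markov's inequality gives
$$
\mathbb P\big(|\hat f_{t,a}-\bar f_{t,a}|>\varepsilon\mid\mathcal G_s\big)\le2e^{-\Lambda}. \tag{10}
$$

*Part III: bounding the bias.* The vector $\bar w_{t,j}$ minimizes
$$
\|w\|^2+\sum_{i<t}\omega_i\sum_{a\in A_{i,j}}\big(f_{i,a}-\langle w,z_{i,a}\rangle\big)^2.
$$
The minimum starts at zero, is non-decreasing in $t$, and never exceeds $\Delta$.

Suppose that $Q_t<1$, so that $\omega_t=1$. Put $A'=A_{t,j}\setminus A_{t,j+1}$ and $b_a=f_{t,a}-\bar f_{t,a}$. For every $u$,
$$
\sum_{a\in A'}\langle u,z_{t,a}\rangle^2\le\alpha_j|A'|\,\|u\|^2_{U_{t,j}}\le\|u\|^2_{U_{t,j}},
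$$
because $\alpha_j|A'|\le Q_t$. So in round $t$ the minimum increases by at least
$$
\min_u\Big\{\|u\|^2_{U_{t,j}}+\sum_{a\in A'}\big(b_a-\langle u,z_{t,a}\rangle\big)^2\Big\}\ge\frac12\sum_{a\in A'}b_a^2.
$$
If round $t$ reaches level $s$ and $Q_t<1$, let $B_{t,s}$ be the maximum of $|f_{t,a}-\bar f_{t,a}|$ over the active actions. Otherwise let $B_{t,s}=0$. Summing over $t$ and $j$ gives
$$
\sum_tB_{t,s}^2\le2(J+1)\Delta. \tag{11}
$$

*Part IV: bounding the regret.* By (10), with probability at least $1-2NSe^{-\Lambda}$, every estimate used at any level $s$ is within $\varepsilon_s+B_{t,s}$ of the true mean. The complementary event contributes at most $4NSTe^{-\Lambda}\le1$ to the regret. We work on the good event.

Suppose that round $t$ passes level $s$. If the best active action is discarded, its estimate is more than $2\varepsilon_s$ below that of the empirical maximizer, which is retained. So the best active mean falls by at most $2B_{t,s}$. Moreover, every retained action has mean within $4\varepsilon_s+2B_{t,s}$ of the best mean that entered the level.

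By induction, every action that survives level $s$ has gap at most $4\varepsilon_s+2\sum_{s'\le s}B_{t,s'}$. A round that stops at level $s$ thus has regret at most $8\varepsilon_s+2\sum_{s'}B_{t,s'}$. This includes $s=1$, since all gaps are at most $2$. By (11) and Cauchy–Schwarz,
$$
\operatorname{Reg}_T\le8\sum_s\varepsilon_s\mathbb ET_s+4\varepsilon_ST+2S\sqrt{2(J+1)\Delta T}+1.
$$

Levels with $\varepsilon_s\le\sqrt{\Psi/T}$ contribute at most $\sqrt{\Psi T}$ to the sum, because $\sum_sT_s\le T$. By (9), the remaining levels contribute at most $\sum_s\Psi/\varepsilon_s\le2\sqrt{\Psi T}$. Finally, $\varepsilon_ST\le\sqrt T$ and $\Psi\le C(1+\ell)\log^3N$. $\square$

## C Proof of Results in Section 5

### C.1 Proof of Theorem 5.1

The kernel has eigenvalue $\mu_q$ on the $N(d,q)$-dimensional space of spherical harmonics of degree $q$, and $\kappa=\Phi(1)$. We use the following estimates from [18, Lemma 3.2 and the supplement]. For each fixed $q\ge0$ and all large $d$,
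$$
\mu_q\asymp d^{-q},\qquad N(d,q)\asymp d^q,\qquad\sup_{j\ge q}\mu_j\lesssim d^{-q}.
$$

Let $G_q$ be the Gram matrix of the kernel restricted to degrees at least $q$. Let $\psi_t$ be the corresponding feature vectors, and put $a=\mathbb E\|G_q\|=\mathbb E\|\sum_t\psi_t\psi_t^\top\|$.

For symmetric matrices $B_t$ of order at most $n$ and independent signs $\eta_t$, [24, Theorem 4.1.1] gives $\mathbb E\|\sum_t\eta_tB_t\|\le(2\log(2n)\|\sum_tB_t^2\|)^{1/2}$. Symmetrizing, and applying this conditionally on the sample, yields
$$
a\le n\sup_{j\ge q}\mu_j+\sqrt{8\kappa a\log(2n)}.
$$
Consequently,
$$
\mathbb E\|G_q\|\lesssim nd^{-q}+\log n. \tag{12}
$$

We show that $\mathbb E\mathcal E_n\asymp d^p\log(e+nd^{-2p})+nd^{-p-1}$. This implies (i)–(iii).

*Upper bound.* The matrix $G-G_q$ has rank at most $M_q=\sum_{j<q}N(d,j)$, so $\lambda_{M_q+1}\le\|G_q\|$. Taking $r=d^p+\|G_{p+1}\|$ in (2) gives
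$$
\mathcal E_n\le d^p+\|G_{p+1}\|+\sigma^2M_p\log_+(n\kappa)+\sigma^2N(d,p)\log\big(1+\|G_p\|/d^p\big).
$$
Here $M_0=0$ and $M_p\lesssim d^{p-1}$ for $p\ge1$. The bound follows from (12) and Jensen's inequality.

*Lower bound.* Fix an integer $q<\gamma$ and write $N_q=N(d,q)$. Let $Y$ be the $n\times N_q$ matrix of orthonormal degree-$q$ harmonics evaluated at the sample. Its rows are independent and isotropic, with squared norm $N_q$. By the matrix Chernoff bound [24, Theorem 5.1.1], $Y^\top Y\succeq(n/2)I$ with probability at least $1-N_qe^{-n/(8N_q)}$, which tends to one.

Since $G\succeq\mu_qYY^\top$, on this event
$$
\mathcal E_n\ge\inf_{r>0}\Big\{r+\sigma^2N_q\log_+\frac{n\mu_q}{2r}\Big\}\ge\sigma^2N_q\log\Big(1+\frac{n\mu_q}{2\sigma^2N_q}\Big).
$$
Taking $q=p$ gives the term $d^p\log(e+nd^{-2p})$. If $\gamma>2p+1$, taking $q=p+1$ gives the term $nd^{-p-1}$. If $\gamma\le2p+1$, that term is $O(d^p)$.

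*The log-determinant.* From $\log(1+x)\le x$ we get $\mathcal L_n\le2\sigma\sqrt{\kappa n}$. For the reverse bound, take $q=\lceil\gamma\rceil$. Then $\operatorname{tr}G_q\ge n\mu_qN(d,q)\gtrsim n$, and $\mathbb E\|G_q\|\lesssim\log n$ by (12). Since $G\succeq G_q$ and $\log(1+x)\ge x/(1+x)$,
$$
\mathcal L_n\ge\inf_{r>0}\Big\{r+\frac{\sigma^2\operatorname{tr}G_q}{r+\|G_q\|}\Big\}\ge2\sigma\sqrt{\operatorname{tr}G_q}-\|G_q\|.
$$
Taking expectations completes the proof. $\square$

### C.2 Proof of Proposition 5.2

Let $e_0,e_1,\ldots,e_{n/4}$ be orthonormal. Put $a^2=n^{-2/3}$ and $b^2=1-a^2\ge1/2$, and set
$$
x_t=(-1)^{t+1}a\,e_0+b\,e_{\lceil t/4\rceil},\qquad f_\star=\langle e_0,\cdot\rangle.
$$
For even $t$, the cross terms cancel and $\Sigma_t$ is diagonal in this basis. The nonzero eigenvalues of $\Sigma_n$ are $n^{1/3}$ and $n/4$ copies of $4b^2$. Taking $r=4$ in (2) gives $\mathcal E_n\le4+\frac13\log n$.

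Consider a round $t=4i-1$. The diagonal entries of $\Sigma_{t-1}$ along $e_0$ and $e_i$ are $a^2(t-1)\le n^{1/3}$ and $2b^2$. The bias along $e_0$ and the variance along $e_i$ give
$$
\mathbb E\big(\hat f_t(x_t)-f_\star(x_t)\big)^2\ge a^2\Big(\frac{r_t}{r_t+n^{1/3}}\Big)^2+\frac{2b^4}{(r_t+2b^2)^2}.
$$
If $r_t\ge n^{1/3}$, the first term is at least $n^{-2/3}/4$. Otherwise, the second is at least $n^{-2/3}/18$. Summing over the $n/4$ such rounds gives $\mathbb EL_n\ge n^{1/3}/72$. $\square$
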